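\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\cb}{\bar{c}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}

\begin{center}
{\Large Maximal Cost-Bounded Reachability Probability}\\[2pt]
{\Large at Nearly the Monte Carlo Rate in Every Fixed Dimension}
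\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the maximal probability of reaching a target set in a continuous-time Markov decision process (CTMDP) while $k$ accumulated costs stay within given bounds. Fu approximated this value within $\epsilon$ in time that grows as $\epsilon^{-k}$. We show that the exponent of $1/\epsilon$ need not grow with the dimension. For every fixed $k$ and $\delta>0$, and for integer unit-costs and bounds, we give a bounded-error randomized algorithm with additive error $\epsilon$ and running time $N^{O(1)}\cdot\epsilon^{-2-\delta}$. Here $N$ bounds the size of the CTMDP, its exit rates and the cost bounds, and the degree of the polynomial depends on $k$ and $\delta$. The result holds for early schedulers, and for late schedulers on locally-uniform CTMDPs. We also prove two conditional limits on running times of this form. An exponent below $k/(k+4)$ would refute the randomized Strong Exponential Time Hypothesis. A deterministic algorithm with exponent below $k/4$ would give a non-trivial derandomization for Boolean formulas.
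\end{abstract}

\section{Introduction}

A continuous-time Markov decision process (CTMDP)~\cite{Puterman} describes a controlled system that stays in each state for an exponentially distributed time and then moves at random. The actions are picked by a \emph{scheduler}. An \emph{early} scheduler commits to an action on entering a state, and a \emph{late} scheduler may wait until the state is left. While the system stays in a state it consumes $k$ resources, such as time and energy, at constant rates. We are interested in the largest probability with which a scheduler can reach a target set without exceeding any of $k$ given budgets.

When time is the only resource, the problem has many approximation algorithms, for example those of Neuh\"au\ss{}er and Zhang~\cite{NZ}, Fearnley \emph{et al.}~\cite{FRSZ} and Butkova \emph{et al.}~\cite{BHHK}. Baier \emph{et al.}~\cite{BaierHHK} relate a single positive cost to time by a duality.

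The problem with $k$ costs was treated by Fu~\cite{Fu}. He characterized the value as the least fixed-point of a system of integral equations, and solved this system on a $k$-dimensional grid. For a budget vector $\bc$ and an error bound $\epsilon$, his deterministic algorithm takes time
\[
O\Big(\max\{\mathbf{E}_{\max},M/\epsilon\}^k\cdot\textstyle\prod_i\bc_i\cdot(|\cM|+\log (M/\epsilon))^8\Big).
\]
Here $|\cM|$ is the size of the CTMDP, and $M$ is polynomial in the largest exit rate $\mathbf{E}_{\max}$, the largest unit-cost and the budgets. We know of no subsequent algorithm for general $k$ that lowers the exponent of $1/\epsilon$ and stays polynomial in the other parameters.

Monte Carlo methods do reach dimension-independent exponents for other Bellman equations. Random meshes~\cite{Rust,BSZ} are polynomial in the horizon, but they need a transition density. In our problem the remaining budget moves along a line in $\R^k$, so there is none. Recursive multilevel estimators~\cite{SW} and multilevel Picard methods~\cite{HJKNW} need no density and reach $\epsilon^{-2-\delta}$, but their cost bounds grow at least exponentially with the nesting depth or the horizon. In our problem the horizon is of order $\mathbf{E}_{\max}\sum_i\bc_i$. In the discounted version of Beck \emph{et al.}~\cite{BJKK}, the exponent of $1/\epsilon$ may become arbitrarily large as the discount factor approaches one.

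\textbf{Our Contribution.} Fix $k$ and $\delta>0$. For integer unit-costs and budgets, we approximate the maximal cost-bounded reachability probability within $\epsilon$, with probability at least $3/4$, in time
\[
\big(|\cM|+\mathbf{E}_{\max}+\max\nolimits_i\bc_i\big)^{O(1)}\cdot\epsilon^{-2-\delta}
\]
(Corollary~\ref{cor:main}). This covers both settings of~\cite{Fu}: early schedulers, and late schedulers on locally-uniform CTMDPs. It lowers the exponent of $1/\epsilon$ for every $k\ge 3$, and the unit-costs now enter only through their bit length. The price is randomization and a polynomial whose degree is very large and depends on $k$ and $\delta$. For $k\le 2$ we do not improve the exponent.

We complement the algorithm with two reductions (Theorem~\ref{thm:lower}). Under the randomized Strong Exponential Time Hypothesis, the exponent in such a bound is at least $k/(k+4)$. So for large $k$ ours is optimal up to a factor of about two. Moreover, a deterministic algorithm with exponent below $k/4$ would beat exhaustive search in distinguishing unsatisfiable Boolean formulas from those satisfied by half of all assignments.

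The main step is a depth reduction. The value is an expectation nested to unbounded depth. We approximate it using a \emph{constant} number of corrections on a coarse grid of random width. Between corrections we solve subproblems whose cost vectors span a smaller subspace, and these are treated by induction. The resulting expression has constant depth, so multilevel Monte Carlo can evaluate it.

Several of our tools are classical. The two-grid correction goes back to Brakhage~\cite{Brakhage} and Atkinson~\cite{Atkinson}. Heinrich and Math\'e~\cite{HM} combined a coarse solver with Monte Carlo for linear integral equations. We regularize maxima as in Nesterov~\cite{Nesterov}, and Grill \emph{et al.}~\cite{Grill} already used the linearization of a regularized Bellman operator in planning. Multilevel Monte Carlo is due to Heinrich~\cite{Heinrich} and Giles~\cite{Giles}. Syed and Wang~\cite{SW} showed that its rate survives nesting to any fixed depth.

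\textbf{Structure of The Paper.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:system} puts early and late schedulers into one integral system. Section~\ref{sec:stab} proves the stability of this system and constructs a smoothing operator. Section~\ref{sec:defect} analyses the correction scheme, and Section~\ref{sec:algo} turns it into an algorithm. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions. Routine proofs are in the appendix.

\section{Continuous-Time Markov Decision Processes}\label{sec:model}

Bold letters denote real vectors, which are compared coordinatewise. We write $|\bv|$ for the maximum norm, $|\bv|_2$ for the Euclidean norm, $\mathbf{1}_Y$ for the indicator of $Y$ and $\Ex$ for expectation. The map $\clip$ sends a real number to the nearest point of $[0,1]$.

\subsection{The Model}

\begin{definition}
A \emph{CTMDP} is a tuple $\cM=(L,Act,\mathbf{R},\bw)$. It has finite sets $L$ of states and $Act$ of actions, rates $\mathbf{R}:L\times Act\times L\to\R_{\ge0}$ and unit-costs $\bw:L\times Act\to\R^k_{\ge0}$. The exit rate is $\mathbf{E}(s,a):=\sum_{s'}\mathbf{R}(s,a,s')$. The set $\En(s)$ of actions with $\mathbf{E}(s,a)>0$ must be non-empty for every $s$. The CTMDP is \emph{locally-uniform} if $\mathbf{E}(s,a)$ and $\bw(s,a)$ do not depend on $a\in\En(s)$. In this case we write $\mathbf{E}(s)$ and $\bw(s)$.
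\end{definition}

Under $a\in\En(s)$, the process stays at $s$ for a time $t\sim\mathrm{Exp}(\mathbf{E}(s,a))$ and pays $t\cdot\bw(s,a)$. It then moves to $s'$ with probability $\mathbf{P}(s,a,s'):=\mathbf{R}(s,a,s')/\mathbf{E}(s,a)$.

\subsection{Maximal Cost-Bounded Reachability Probability}

An early scheduler chooses a distribution on $\En(s)$ as a measurable function of the history up to the arrival at $s$. A late scheduler may also use the time spent at $s$. Late schedulers are considered only on locally-uniform CTMDPs.

Let $G\subseteq L$. We denote by $\prob^{\mathrm{e}}_G(s,\bx)$ the supremum, over early schedulers, of the probability of reaching $G$ from $s$ with total cost at most $\bx$. The function $\prob^{\mathrm{l}}_G$ is defined in the same way for late schedulers. Both vanish unless $\bx\ge\vec0$. We use them only through the following result.

\begin{theorem}[{Fu~\cite[Theorems 3 and 4]{Fu}}]\label{thm:fu}
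For a Borel function $h:L\times\R^k\to[0,1]$, put $\mathcal{T}^{\mathrm e}h(s,\bx)=\mathcal{T}^{\mathrm l}h(s,\bx):=\mathbf{1}_{\R^k_{\ge0}}(\bx)$ if $s\in G$. If $s\notin G$, put
\begin{align*}
\mathcal{T}^{\mathrm e}h(s,\bx)&:=\max_{a\in\En(s)}\ \Ex_{t\sim\mathrm{Exp}(\mathbf{E}(s,a))}\sum_{s'}\mathbf{P}(s,a,s')\,h(s',\bx-t\bw(s,a)),\\
\mathcal{T}^{\mathrm l}h(s,\bx)&:=\Ex_{t\sim\mathrm{Exp}(\mathbf{E}(s))}\ \max_{a\in\En(s)}\sum_{s'}\mathbf{P}(s,a,s')\,h(s',\bx-t\bw(s)).
\end{align*}
For $\mathrm{o}\in\{\mathrm e,\mathrm l\}$, the function $\prob_G^{\mathrm o}$ is continuous on $\bx\ge\vec0$ and is the least fixed-point of $\mathcal{T}^{\mathrm o}$.
\end{theorem}

Until the end of Section~\ref{sec:algo} we fix $\cM$, $G$, an initial state $s_0$, a budget $\bc$ and $\mathrm o\in\{\mathrm e,\mathrm l\}$. As in~\cite{Fu}, the unit-costs and $\bc$ have non-negative integer entries. The rates are rational, $|\cM|$ is the length of the binary encoding, and $\mathbf{E}_{\max}$ is the largest exit rate. We put
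\begin{gather*}
\lb:=\max\{1,\mathbf{E}_{\max}\},\qquad \cb:=\max\{1,|\bc|\},\qquad N:=|\cM|+\lceil\lb\rceil+\cb+1,\\
\Omega:=\{\bx\mid\vec0\le\bx\le\bc\},\qquad \Lambda:=1+k\lb\cb,\qquad \vartheta:=(3\cb)^k .
\end{gather*}
In Sections~\ref{sec:system}--\ref{sec:defect}, the constants hidden in $O(\cdot)$ depend only on $k$.

\section{A Common Integral Characterization}\label{sec:system}

We first remove the cost-free transitions. After this step, early and late schedulers lead to equations of the same form.

\begin{definition}
An \emph{integral system} consists of a set $Z$ with $n:=|Z|\le N$ and the following data:
\begin{itemize}\itemsep1pt
\item for each $z\in Z$, a rate $\lambda_z\in(0,\lb]$ and a direction $\bw_z\in\mathbb{N}_0^k-\{\vec0\}$;
\item for each $z\in Z\cup\{*\}$, a polytope $\Pi_z\subseteq\{(q,\bp)\in\R_{\ge0}\times\R_{\ge0}^Z\mid q+\sum_{z'}\bp_{z'}\le1\}$, which contains the origin and is given as a linear image of a rational polyhedron.
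\end{itemize}
For $\tau\ge0$ and $\bv\in\R^Z$, we define
\[
\Phi_z^\tau(\bv):=\max_{(q,\bp)\in\Pi_z}\Big(q+\bp\cdot\bv-\frac{\tau}{2}|\bp|_2^2\Big).
\]
\end{definition}

The map $\Phi^0_z$ will describe the optimal use of cost-free transitions. The parameter $\tau$ rounds off its corners.

\begin{lemma}\label{lem:phi}
The map $\Phi_z^\tau$ is $1$-Lipschitz for the maximum norm and maps $[0,1]^Z$ into $[0,1]$. Moreover $|\Phi^\tau_z-\Phi_z^{\tau'}|\le|\tau-\tau'|$. If $\tau>0$, then $\Phi_z^\tau$ has a continuous gradient, whose entries are non-negative and sum to at most $1$, and
\[
|\Phi_z^\tau(\bv+\be)-\Phi_z^\tau(\bv)-\nabla\Phi_z^\tau(\bv)\cdot\be|\le n|\be|^2/\tau .
\]
\end{lemma}

From now on, a \emph{function} is a bounded Borel function on $\R^k$ that vanishes outside $\Omega$. A \emph{field} is a family $f=(f_z)_{z\in Z}$ of functions, and $|f|$ is the function $\max_z|f_z|$. A \emph{unit field} has all its values in $[0,1]$. We write $\Phi_z^\tau(f)$ for the function $\bx\mapsto\mathbf{1}_\Omega(\bx)\Phi^\tau_z(f(\bx))$.

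\begin{definition}
Let $z\in Z$ and $0\le\alpha\le1/(2\lb)$. The \emph{delay} $t_z^\alpha$ has law $\mathrm{Exp}(\lambda_z)$ if $\alpha=0$. If $\alpha>0$, it equals $i\alpha$ with probability $\alpha\lambda_z(1-\alpha\lambda_z)^{i-1}$, for $i=1,2,\dots$. For a function $g$, we put
\[
K^\alpha_zg(\bx):=\mathbf{1}_\Omega(\bx)\cdot\Ex\,g(\bx-t_z^\alpha\bw_z),\qquad K_z:=K_z^0 .
\]
\end{definition}

Replacing $K_z$ by $K_z^\alpha$ is essentially the discretization of~\cite{Fu} with step $\alpha$.

\begin{proposition}\label{prop:system}
One can compute in polynomial time an integral system with the following property. There is a unit field $u$ such that $u_z=K_z\Phi^0_z(u)$ for all $z\in Z$, and $\prob_G^{\mathrm o}(s_0,\bc)=\Phi^0_*(u(\bc))$.
\end{proposition}

Lemma~\ref{lem:phi} and Proposition~\ref{prop:system} are proved in Appendix~\ref{app:system}. We fix this system. We assume $Z\neq\emptyset$, since otherwise one linear program gives the answer.

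\section{Stability and Smoothing}\label{sec:stab}

A coarse grid will be accurate only on average over the budgets. We therefore need to know that average errors are amplified at most polynomially, and that they can be turned into pointwise errors. Both facts hold because the span of the directions used along a path can grow at most $k$ times.

\subsection{Stability}

Let $\cV$ be the set of subspaces spanned by subsets of $\{\bw_z\mid z\in Z\}$, including $\{\vec0\}$. Then $|\cV|\le(n+1)^k$. For $V\in\cV$, put $Z_V:=\{z\mid\bw_z\in V\}$ and $V+z:=V+\R\bw_z$.

Let $\mu_V^0$ be Lebesgue measure on $V$, scaled so that the lattice $V\cap\mathbb{Z}^k$ has covolume $1$. For $\alpha>0$, let $\mu^\alpha_V$ give mass $\alpha^{\dim V}$ to each point of $\alpha(V\cap\mathbb{Z}^k)$. If $V=\{\vec0\}$, both are the unit mass at $\vec0$. For all $\bx\in\R^k$ we write
\[
M_V^\alpha g(\bx):=\int g(\bx-\by)\,\mu_V^\alpha(\mathrm{d}\by).
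\]

\begin{lemma}\label{lem:measure}
We have $\mu_V^\alpha([-\cb,\cb]^k)\le\vartheta$. Let $g\ge0$ be a function. If $z\in Z_V$, then $M^\alpha_Vg(\bx-t_z^\alpha\bw_z)=M_V^\alpha g(\bx)$. If $z\notin Z_V$, then
\[
\Ex\,M^\alpha_Vg(\bx-t_z^\alpha\bw_z)\le\lb\,M^\alpha_{V+z}g(\bx).
\]
\end{lemma}
\begin{proof}
Let $r:=\dim V$. Some projection onto $r$ coordinates is injective on $V$, and it maps $V\cap\mathbb{Z}^k$ onto a full-rank sublattice of $\mathbb{Z}^r$. So the cube has measure at most $(2\cb+\alpha)^r\le\vartheta$. The second claim is translation invariance.

For the third claim, the law of $t_z^\alpha$ is at most $\lb$ times Lebesgue measure if $\alpha=0$. Otherwise it is at most $\lb\alpha$ times counting measure on $\alpha\mathbb{Z}$. Moreover, $\mathbb{Z}\bw_z\oplus(V\cap\mathbb{Z}^k)$ is a full-rank sublattice of $(V+z)\cap\mathbb{Z}^k$. In both cases, therefore, the convolution of $\mu_V^\alpha$ with the law of $t^\alpha_z\bw_z$ is at most $\lb\mu^\alpha_{V+z}$.
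\end{proof}

A \emph{$U$-slice} is a translate $A$ of $U\in\cV$, equipped with the translate of $\mu_U^0$. The set $A\cap\Omega$ has measure at most $\vartheta$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ always refer to the slice under discussion, and $\|\cdot\|_\infty$ is the supremum over all its points. The norm of a field $f$ is the norm of $|f|$.

\begin{lemma}\label{lem:stab}
Let $d,g\ge0$ be functions such that $d\le g+\max_{z\in Z_U}K_z^\alpha d$ on a $U$-slice, where $\max\emptyset:=0$. Then
\[
\|d\|_\infty\le\Lambda\|g\|_\infty\qquad\text{and}\qquad\|d\|_1\le N^{O(1)}\|g\|_1 .
\]
\end{lemma}
\begin{proof}
The case $U=\{\vec0\}$ is trivial. Let $\varphi(\bx):=\mathbf{1}_\Omega(\bx)(1+\lb\sum_i\bx_i)$, so that $1\le\varphi\le\Lambda$ on $\Omega$. We first show that
\begin{equation}\label{eq:super}
K_z^\alpha\varphi\le\varphi-1\le(1-1/\Lambda)\varphi\quad\text{on }\Omega .
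\end{equation}
Put $t:=t_z^\alpha$, $\sigma:=\sum_i\bx_i$ and $\beta:=\Pr(t>\sigma)$. We have $\Ex t=1/\lambda_z\ge1/\lb$, and memorylessness gives $\Ex(t-\sigma)^+\le\beta\,\Ex t$. The entries of $\bw_z$ sum to at least $1$. Hence
\begin{align*}
K_z^\alpha\varphi(\bx)&\le\Ex\big[(1+\lb(\sigma-t))\mathbf{1}_{t\le\sigma}\big]
=\varphi(\bx)-\lb\,\Ex t-\beta+\lb\,\Ex(t-\sigma)^+\\
&\le\varphi(\bx)-\beta-(1-\beta)\lb\,\Ex t\le\varphi(\bx)-1 .
\end{align*}

Call a function $D$ a \emph{barrier} if $D\ge g+K_z^\alpha D$ on the slice for all $z\in Z_U$. Every barrier dominates $d$ there. Indeed, $d':=(d-D)^+$ satisfies $d'\le\max_{z\in Z_U}K_z^\alpha d'$. By~\eqref{eq:super}, $d'\le a\varphi$ implies $d'\le a(1-1/\Lambda)\varphi$, so $d'=0$. The barrier $\|g\|_\infty\varphi$ gives the first bound.

For the second bound, let $b:=\Lambda\lb|\cV|$ and
\[
D:=\varphi\cdot\sum_{V\in\cV,\ V\subseteq U}b^{\dim V}M_V^\alpha g .
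\]
Let $z\in Z_U$. By Lemma~\ref{lem:measure} and~\eqref{eq:super}, we have on $\Omega$
\begin{align*}
K_z^\alpha D&\le(\varphi-1)\sum_{V\ni\bw_z}b^{\dim V}M^\alpha_Vg+\Lambda\lb\sum_{V\not\ni\bw_z}b^{\dim V}M^\alpha_{V+z}g\\
&\le\varphi\sum_{V\ni\bw_z}b^{\dim V}M_V^\alpha g\ \le\ D-g .
\end{align*}
The middle step uses $\dim(V+z)=\dim V+1$ and the choice of $b$. The last step uses the term $V=\{\vec0\}$ of $D$. So $D$ is a barrier. Only shifts in $[-\cb,\cb]^k$ contribute to $M_V^\alpha g$ on $\Omega$, so $\|\mathbf{1}_\Omega M_V^\alpha g\|_1\le\vartheta\|g\|_1$. Thus $\|d\|_1\le\Lambda|\cV|b^k\vartheta\|g\|_1$.
\end{proof}

Let $\Psi_z(\bx,\bv)$, for $z\in Z$, be Borel maps that are $1$-Lipschitz in $\bv$ and bounded at $\bv=\vec0$. Write $\Psi_z(u)$ for the function $\bx\mapsto\mathbf{1}_\Omega(\bx)\Psi_z(\bx,u(\bx))$. For any fields $f$ and $r$, the system
\begin{equation}\label{eq:system}
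u_z=K_z^\alpha\Psi_z(u)+r_z\quad(z\in Z_U),\qquad u_z=f_z\quad(z\notin Z_U)
\end{equation}
has exactly one solution $u$. Indeed, by~\eqref{eq:super} its right-hand side is a contraction for the norm $\sup_\Omega|u|/\varphi$.

\begin{definition}
We denote by $S_Uf$ the solution of~\eqref{eq:system} with $\alpha=0$ and $r=0$. If $\Psi=\Phi^\tau$, we write $S_U^\tau f$.
\end{definition}

The operator $S_U^\tau$ preserves unit fields. Lemmas~\ref{lem:phi} and~\ref{lem:stab} give
\begin{equation}\label{eq:temp}
|S_U^\tau f-S_U^{\tau'}f|\le\Lambda|\tau-\tau'| .
\end{equation}
The field of Proposition~\ref{prop:system} is $S^0_U0$, where $U$ is the span of all directions.

\subsection{The Smoothing Operator}

Fix $U\in\cV$ with $U\ne\{\vec0\}$. The next operator follows the exact equations until the directions used so far span $U$, and only then consults the $Z_U$-components of its argument.

\begin{definition}\label{def:block}
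For a field $f$, define fields $f^V$, for $V\in\cV$ with $V\subseteq U$, by downward induction on $\dim V$. Put $f^U:=f$. For $V\ne U$, let $f^V$ be the solution of
\[
f^V_z=K_z\Psi_z(f^{V+z})\quad(z\in Z_U),\qquad f_z^V=f_z\quad(z\notin Z_U).
\]
We put $B_Uf:=f^{\{\vec0\}}$, and write $B_U^\tau f$ if $\Psi=\Phi^\tau$.
\end{definition}

Since $V+z=V$ exactly when $z\in Z_V$, we have for $V\neq U$
\begin{equation}\label{eq:blockrec}
f^V=S_Vh,\quad\text{where}\quad h_z:=\begin{cases}K_z\Psi_z(f^{V+z})&\text{if }z\in Z_U-Z_V,\\ f_z&\text{otherwise.}\end{cases}
\end{equation}
So $B_U$ is well defined, and it involves $S_V$ only for $\dim V<\dim U$. By uniqueness, $B_Uu=u$ for every $u$ of the form $S_Uf$. The operator $B^\tau_U$ preserves unit fields.

\begin{lemma}\label{lem:smooth}
If $f_z=f'_z$ for all $z\notin Z_U$, then $\|B_Uf-B_Uf'\|_\infty\le N^{O(1)}\|f-f'\|_1$ on every $U$-slice.
\end{lemma}
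\begin{proof}
Put $d^V:=|f^V-f'^V|$. For $V\neq U$,
\[
d^V\le\sum_{z\in Z_U-Z_V}K_zd^{V+z}+\max_{z\in Z_V}K_zd^V .
\]
Apply Lemma~\ref{lem:stab} on the slice $\bx+V$, and then Lemma~\ref{lem:measure}. This gives
\[
M^0_Vd^V(\bx)\le N^{O(1)}\!\!\sum_{z\in Z_U-Z_V}\!\!M^0_VK_zd^{V+z}(\bx)\le N^{O(1)}\!\!\sum_{z\in Z_U-Z_V}\!\!M^0_{V+z}d^{V+z}(\bx).
\]
Start from $V=\{\vec0\}$ and use this inequality $\dim U\le k$ times. We get $d^{\{\vec0\}}(\bx)\le N^{O(1)}M_U^0|f-f'|(\bx)$, which is the claim.
\end{proof}

Near an exact solution, the smoothed error is almost linear in the original error.

\begin{lemma}\label{lem:linear}
Let $\tau>0$ and $u=S_U^\tau f$. There are linear operators $R_z$, depending only on $u$ and $\tau$, with the following property. For every field $e$ whose components outside $Z_U$ vanish, we have on every $U$-slice
\begin{gather*}
\|R_ze\|_\infty\le N^{O(1)}\|e\|_1,\\
\big\|\Phi_z^\tau(B_U^\tau(u+e))-\Phi_z^\tau(u)-R_ze\big\|_\infty\le2n\Lambda^3\|e\|_\infty^2/\tau .
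\end{gather*}
\end{lemma}
\begin{proof}
Put $\Psi_z(\bx,\bv):=\nabla\Phi_z^\tau(u(\bx))\cdot\bv$. Let $e^V$ be the fields of Definition~\ref{def:block} for this $\Psi$ and the argument $e$. Define $R_ze:=\Psi_z(e^{\{\vec0\}})$. This is linear in $e$, and Lemma~\ref{lem:smooth} gives the first bound.

The function $d:=\max_V|e^V|$ satisfies $d\le|e|+\max_{z\in Z_U}K_zd$. So $\|e^V\|_\infty\le\Lambda\|e\|_\infty$ for all $V$. Next, let $(u+e)^V$ be the fields of Definition~\ref{def:block} for $\Phi^\tau$. Put
\[
d':=\max_V|(u+e)^V-u-e^V|,\qquad \xi:=n\Lambda^2\|e\|_\infty^2/\tau .
\]
By Lemma~\ref{lem:phi}, for all $V$ and $z$ we have on the slice
\begin{equation}\label{eq:lin}
|\Phi_z^\tau((u+e)^V)-\Phi_z^\tau(u)-\Psi_z(e^V)|\le d'+\xi\mathbf{1}_\Omega .
\end{equation}
The term $V=U$ of $d'$ is zero, and $u_z=K_z\Phi_z^\tau(u)$ for $z\in Z_U$. Applying $K_z$ to~\eqref{eq:lin} therefore gives $d'\le\xi\mathbf{1}_\Omega+\max_{z\in Z_U}K_zd'$. Hence $\|d'\|_\infty\le\Lambda\xi$. Now use~\eqref{eq:lin} with $V=\{\vec0\}$.
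\end{proof}

\section{Defect Correction on a Random Grid}\label{sec:defect}

In this section we fix $U\neq\{\vec0\}$ and a $U$-slice $A$, and we write $\Delta_z:=K_z-K_z^\alpha$. For a given $\alpha$ the operator $\Delta_z$ is not small, because a function may oscillate with period $\alpha$. A random $\alpha$ removes this problem for any function that is chosen in advance.

\begin{lemma}\label{lem:random}
Let $0<h\le1/(4\lb)$, let $\alpha$ be uniform on $[h,2h]$, and let $z\in Z_U$.
\begin{enumerate}\itemsep1pt
\item[(a)] For every fixed function $g$, we have $\Ex\|\Delta_zg\|_1\le10\vartheta\sqrt{h\lb}\,\|g\|_\infty$.
\item[(b)] Let $R_z$ be a fixed operator as in Lemma~\ref{lem:linear}. There is a random variable $Y=Y(\alpha)$ with $\Ex Y\le N^{O(1)}\sqrt h$ such that $\|\Delta_zR_ze\|_1\le Y\|e\|_\infty$ for all $e$ simultaneously.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\lambda:=\lambda_z$. Without the factor $\mathbf{1}_\Omega$, both $K_z$ and $K_z^\alpha$ are convolutions on $A$. Consider a frequency whose inner product with $\bw_z$ is $\omega$, and put $\theta:=\alpha\lambda\le1/2$ and $\psi:=\alpha\omega$. The two Fourier multipliers are
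\[
m_0=\frac{\lambda}{\lambda+\mathrm{i}\omega}=\frac{\theta}{\theta+\mathrm{i}\psi},\qquad m_\alpha=\frac{\theta}{\mathrm{e}^{\mathrm{i}\psi}-1+\theta}.
\]
Let $\langle\psi\rangle$ be the distance from $\psi$ to $2\pi\mathbb{Z}$. Then
\[
|\mathrm{e}^{\mathrm{i}\psi}-1+\theta|^2=\theta^2+4(1-\theta)\sin^2(\psi/2)\ge\theta^2+\langle\psi\rangle^2/5 .
\]
If $\omega=0$, the multipliers agree. If $0<h|\omega|\le1$, then $\langle\psi\rangle=|\psi|$, and
\[
|m_0-m_\alpha|=|m_0||m_\alpha|\frac{|\mathrm{e}^{\mathrm{i}\psi}-1-\mathrm{i}\psi|}{\theta}\le\frac{\theta}{|\psi|}\cdot\frac{\sqrt5\,\theta}{|\psi|}\cdot\frac{\psi^2}{2\theta}\le\sqrt5\,h\lambda .
\]
If $l:=h|\omega|>1$, then $|m_0|\le h\lambda$. Also $\psi$ is uniform on an interval of length $l$, which meets at most $l/(2\pi)+2\le3l$ periods. Since $\theta\le2h\lambda$,
\[
\Ex|m_\alpha|^2\le3\int_\R\frac{(2h\lambda)^2}{(2h\lambda)^2+\psi^2/5}\,\mathrm{d}\psi=6\pi\sqrt5\,h\lambda\le43h\lambda .
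\]
In all cases $\Ex|m_0-m_\alpha|^2\le100h\lb$. Plancherel's theorem gives
\[
\Ex\|\Delta_zg\|_2^2\le100h\lb\|g\|_2^2\le100h\lb\vartheta\|g\|_\infty^2 .
\]
Finally $\|\Delta_zg\|_1\le\sqrt\vartheta\,\|\Delta_zg\|_2$.

(b) On a finite measure space, a bounded linear operator from $L^1$ to $L^\infty$ is an integral operator whose kernel is bounded by the operator norm (Dunford and Pettis~\cite{DP}). So there are Borel kernels $\varrho_{z'}$ on $(A\cap\Omega)^2$ with $|\varrho_{z'}|\le N^{O(1)}$ such that, for each $e$,
\[
R_ze(\bx)=\sum_{z'\in Z_U}\int\varrho_{z'}(\bx,\by)\,e_{z'}(\by)\,\mathrm{d}\by\quad\text{for almost all }\bx\in A\cap\Omega .
\]
Extend the kernels by zero. The operator $\Delta_z$ respects equality almost everywhere on $A$. By Fubini's theorem we may take $Y:=\sum_{z'}\int\|\Delta_z\varrho_{z'}(\cdot,\by)\|_1\,\mathrm{d}\by$. Part (a) bounds its expectation.
\end{proof}

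We can now define the approximation scheme. Each round solves the system on the grid, with the discretization error estimated from the previous round, and then smooths the result. The regularization decreases from round to round.

\begin{definition}\label{def:scheme}
Let $f$ be a unit field, $\tau\ge0$, $J\in\mathbb{N}$, $0<\rho\le1/N$ and $\alpha\in[\rho^8,2\rho^8]$. Put $\tau_j:=\tau+\rho^j$ and $g^0:=0$. For $j=1,\dots,J$, let $y^j$ be the solution of
\begin{equation}\label{eq:grid}
y_z^j=K_z^\alpha\Phi_z^{\tau_j}(y^j)+\Delta_zg_z^{j-1}\quad(z\in Z_U),\qquad y^j_z=f_z\quad(z\notin Z_U),
\end{equation}
and define the unit fields $v^j$ and $g^j$ by
\[
v^j:=B_U^{\tau_j}(\clip\,y^j),\qquad g^j_z:=\Phi_z^{\tau_j}(B_U^{\tau_j}v^j).
\]
\end{definition}

All rounds use the same $\alpha$, which is essential for the running time. Hence $g^{j-1}$ depends on $\alpha$, and Lemma~\ref{lem:random}(a) does not apply to it. The regularization and the second application of $B_U$ allow us to use part (b) instead.

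\begin{theorem}\label{thm:scheme}
There is a constant $a_0=a_0(k)\ge1$ with the following property. Let $\rho\le1/(JN^{a_0})$, and let $\alpha$ be uniform on $[\rho^8,2\rho^8]$. Then on each fixed $U$-slice, with probability at least $9/10$,
\[
\|v^J-S_U^\tau f\|_\infty\le2\Lambda\rho^J .
\]
\end{theorem}
\begin{proof}
For $j\ge1$, put $u^j:=S_U^{\tau_j}f$ and $\hat g_z^j:=\Phi_z^{\tau_j}(u^j)$. Put $\hat g^0:=0$. Let $R_z^j$ be the operators of Lemma~\ref{lem:linear} for $u^j$ and $\tau_j$. None of these objects depends on $\alpha$. By~\eqref{eq:temp} and Lemma~\ref{lem:phi},
\[
|\hat g^j-\hat g^{j-1}|\le2\Lambda\rho^{j-1}\qquad(1\le j\le J).
\]
Apply Lemma~\ref{lem:random} with $h=\rho^8$, and let $Y_z^j$ be the random variable for $R_z^j$. Then
\[
Y:=\sum_{j=1}^J\sum_{z\in Z_U}\Big(\rho^{1-j}\|\Delta_z(\hat g_z^j-\hat g_z^{j-1})\|_1+Y_z^j\Big)
\]
has expectation at most $JN^{O(1)}\rho^4$. By Markov's inequality, $Y\le JN^{O(1)}\rho^4$ with probability at least $9/10$. We assume this event.

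Put $d_0:=0$ and $d_j:=\|v^j-u^j\|_\infty$. For $z\in Z_U$ we have $u^j_z=K_z^\alpha\Phi_z^{\tau_j}(u^j)+\Delta_z\hat g^j_z$. Subtracting this from~\eqref{eq:grid} gives
\[
|y^j-u^j|\le\sum_{z\in Z_U}|\Delta_z(g_z^{j-1}-\hat g_z^j)|+\max_{z\in Z_U}K_z^\alpha|y^j-u^j| .
\]
Clipping does not increase the distance to $u^j$, and $B_U^{\tau_j}u^j=u^j$. So Lemma~\ref{lem:smooth} and Lemma~\ref{lem:stab} give
\begin{equation}\label{eq:dj}
d_j\le N^{O(1)}\|y^j-u^j\|_1\le N^{O(1)}\sum_{z\in Z_U}\|\Delta_z(g_z^{j-1}-\hat g_z^j)\|_1 .
\end{equation}
For $j\ge2$, Lemma~\ref{lem:linear} with $e=v^{j-1}-u^{j-1}$ yields
\[
g_z^{j-1}-\hat g_z^j=(\hat g_z^{j-1}-\hat g_z^j)+R_z^{j-1}e+r_z,\qquad\|r_z\|_\infty\le2n\Lambda^3\rho^{1-j}d_{j-1}^2 .
\]
For $j=1$ only the first term is present. After applying $\Delta_z$, the three terms have $L^1$-norms at most $Y\rho^{j-1}$, $Yd_{j-1}$ and $2\vartheta\|r_z\|_\infty$. Hence~\eqref{eq:dj} gives, for a constant $a=a(k)$,
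\[
d_j\le JN^a\big(\rho^{j+3}+\rho^4d_{j-1}+\rho^{1-j}d_{j-1}^2\big).
\]
Take $a_0:=a+1$, so that $3JN^a\rho\le1$. If $d_{j-1}\le\rho^{j+1}$, then $d_j\le3JN^a\rho^{j+3}\le\rho^{j+2}$. By induction $d_J\le\rho^{J+2}$. Finally $|u^J-S_U^\tau f|\le\Lambda\rho^J$ by~\eqref{eq:temp}.
\end{proof}

\section{Numerical Approximation Algorithm}\label{sec:algo}

For a fixed dimension $k$, the \emph{approximation task} is the following.

\medskip
\noindent\textbf{Input:} a CTMDP $\cM$ with rational rates and unit-costs in $\mathbb{N}_0^k$, a set $G\subseteq L$, a state $s_0$, a budget $\bc\in\mathbb{N}_0^k$, a number $\epsilon\in(0,1)$ and $\mathrm o\in\{\mathrm e,\mathrm l\}$. If $\mathrm o=\mathrm l$, then $\cM$ is locally-uniform.

\noindent\textbf{Output:} a number within $\epsilon$ of $\prob_G^{\mathrm o}(s_0,\bc)$.
\medskip

We may assume that $\epsilon$ is a power of two. At first we count \emph{operations}. An operation is an arithmetic operation or comparison of reals, a draw from a uniform or exponential distribution, or an evaluation of some $\Phi_z^\tau$. Bit complexity is treated at the end. Hidden constants may now also depend on the exponents $\kappa$ and $\delta$ below.

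\subsection{Estimators}

To avoid paying for the grid in every round, we estimate a field at all grid points together. A \emph{stencil} is a finite non-empty list $\Gamma$ of vectors in $\R^k$. Sums of stencils are taken with multiplicity. We put $\Theta(\Gamma):=N\log_2(2|\Gamma|)$.

\begin{definition}
Let $F$ be a unit field, $\kappa>2$ and $C\ge n|\Gamma|$. A \emph{$(\Gamma,\kappa,C)$-estimator} for $F$ is a randomized procedure with inputs $\bx\in\R^k$ and $\eta\in(0,1]$. It performs at most $C\eta^{-\kappa}$ operations and returns numbers $X_{\gamma,z}\in[0,1]$ such that
\[
\Ex\,(X_{\gamma,z}-F_z(\bx+\gamma))^2\le\eta^2\qquad\text{for all }\gamma\in\Gamma,\ z\in Z .
\]
We call $\eta$ the \emph{accuracy}. Every call uses fresh randomness.
\end{definition}

An estimator remains one if $\kappa$ or $C$ is increased. The next lemma is a form of the multilevel principle~\cite{Heinrich,Giles,SW}. In parts (a) and (b), the size of the stencil costs at most a logarithmic factor.

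\begin{lemma}\label{lem:calculus}
Let $F,F^1,\dots,F^l$ be unit fields.
\begin{enumerate}\itemsep1pt
\item[(a)] Suppose that each $F^i$ has a $(\Gamma',\kappa,C)$-estimator. Suppose also that, for each $\bx$, the values of $F$ on $\bx+\Gamma$ are obtained from the values of $F^1,\dots,F^l$ on $\bx+\Gamma'$ by a map that is $\ell$-Lipschitz for the maximum norm ($\ell\ge1$) and takes $O(lC)$ operations. Then $F$ has a $(\Gamma,\kappa,C')$-estimator with $C'=O(l\,\ell^\kappa\log(2l\,n|\Gamma'|)\,C)$.
\item[(b)] If $F$ has a $(\Gamma,\kappa,C)$-estimator, then $(K_zF_z)_{z\in Z}$ has a $(\Gamma,\kappa,O(nC))$-estimator.
\item[(c)] If $F$ has a $(\Gamma,\kappa,C)$-estimator, then it has a $(\Gamma+\Gamma',\kappa,O(|\Gamma'|C))$-estimator.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are $D:=l\,n|\Gamma'|$ input values. Let $r$ be the least odd integer with $r\ge\log_2D+4$. Call each estimator $r$ times with accuracy $\eta':=\eta/(6\ell)$, and take coordinatewise medians. If a median is off by more than $s\eta'$, then so are at least $r/2$ of the calls. For $s\ge1$, this has probability at most $2^rs^{-r}$ by Chebyshev's inequality. So the largest error $W$ among the $D$ medians satisfies
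\[
\Pr(W>s\eta')\le D(2/s)^r\le(4/s)^4\qquad(s\ge4).
\]
Integration gives $\Ex W^2\le32\eta'^2\le\eta^2/\ell^2$. Apply the map to the medians and clip the result.

(b) We treat each $z$ separately. Let $I:=\lceil\log_2(2/\eta)\rceil$. A sample of level $i\in\{1,\dots,I\}$ is obtained as follows. Draw $t\sim\mathrm{Exp}(\lambda_z)$, call the estimator at $\bx-t\bw_z$ with accuracies $2^{-i}$ and $2^{1-i}$, and subtract the second output from the first. For $i=1$, the second output is replaced by $0$. Each coordinate of a sample has second moment at most $9\cdot4^{-i}$.

Average $n_i:=\lceil a\eta^{-2}4^{-i}2^{(I-i)(\kappa-2)/2}\rceil$ independent samples of level $i$, and add the $I$ averages. The expectations telescope, so coordinate $(\gamma,z)$ has mean within $2^{-I}\le\eta/2$ of $\Ex F_z(\bx+\gamma-t\bw_z)$. Its variance is at most $(9\eta^2/a)\sum_{i}2^{-(I-i)(\kappa-2)/2}$. This is at most $\eta^2/2$ for a suitable constant $a=a(\kappa)$. Clip the result, and return $0$ where $\bx+\gamma\notin\Omega$. The cost is $O(C\sum_in_i2^{i\kappa})$, and
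\[
\sum_in_i2^{i\kappa}\le\sum_i2^{i\kappa}+a\eta^{-2}2^{I(\kappa-2)}\sum_i2^{-(I-i)(\kappa-2)/2}=O(\eta^{-\kappa}).
\]

(c) Call the estimator at $\bx+\gamma'$ for each $\gamma'\in\Gamma'$.
\end{proof}

\subsection{The Recursive Solver}

Algorithm~\ref{alg:solver} turns an estimator for $f$ into an estimator for $S_U^\tau f$. The estimator used in its fourth line is constructed in the proof below. It invokes Algorithm~\ref{alg:solver} only for subspaces of smaller dimension.

\begin{algorithm}
\caption{Estimation of $S_U^\tau f$ on $\bx+\Gamma$ with accuracy $\eta$ (for $U\ne\{\vec0\}$)}
\label{alg:solver}
\begin{algorithmic}[1]
\STATE Put $J:=\lceil24(k+1)/\delta\rceil$. Let $\rho$ be the largest power of two that is at most $\min\{1/(JN^{a_0}),(\eta/(8\Lambda))^{1/J}\}$.
\FOR{$O(\log(2/\eta))$ independent repetitions}
\STATE Draw $\alpha$ uniformly from $[\rho^8,2\rho^8]$.
\STATE Estimate the field $v^J$ of Definition~\ref{def:scheme} on $\bx+\Gamma$ with accuracy $\eta/16$.
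\ENDFOR
\STATE Return the coordinatewise medians.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
For all $\kappa>2$ and $\delta>0$ there is a constant $a=a(k,\kappa,\delta)$ with the following property. Let $U\in\cV$ and $\tau\ge0$. From a $(\Gamma,\kappa,C)$-estimator for a unit field $f$, one obtains a $(\Gamma,\kappa+\delta,\Theta(\Gamma)^aC)$-estimator for $S_U^\tau f$.
\end{theorem}
\begin{proof}
We use induction on $\dim U$, for all $\kappa$ and $\delta$ at once. If $U=\{\vec0\}$, then $S_U^\tau f=f$. Now let $\dim U\ge1$.

\medskip\noindent\textbf{Step 1: Smoothing.} Let $\delta'>0$ be a constant and $\tau'\ge0$. Let $F$ be a unit field with a $(\Gamma',\kappa',C')$-estimator. We claim that $B_U^{\tau'}F$ has a $(\Gamma',\kappa'+\delta',\Theta(\Gamma')^{O(1)}C')$-estimator.

We construct estimators for the fields $F^V$ by downward induction on $\dim V$. Suppose that we have them for the fields $F^{V+z}$ with $z\in Z_U-Z_V$. Lemma~\ref{lem:calculus}(a) and (b) then give one for the field $h$ in~\eqref{eq:blockrec}. Since $\dim V<\dim U$, the induction hypothesis gives one for $F^V=S_V^{\tau'}h$, and we let it raise the exponent by $\delta'/k$. There are at most $k$ such stages, and each multiplies the constant by $\Theta(\Gamma')^{O(1)}$. This proves the claim.

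\medskip\noindent\textbf{Step 2: The grid.} Fix the input $\eta$, and let $J$, $\rho$ and $\alpha$ be as in Algorithm~\ref{alg:solver}. The number $J$ is a constant, and $1/\rho\le N^{O(1)}\eta^{-1/J}$. Put $m:=\lceil\cb\rho^{-8}\rceil$ and
\[
\Gamma_j:=\Gamma-\alpha\cdot\{0,1,\dots,(J-j)m\}^k\qquad(0\le j\le J).
\]
Thus $\Gamma_J=\Gamma$. By Lemma~\ref{lem:calculus}(c), $f$ has a $(\Gamma_j,\kappa,C_0)$-estimator for every $j$, where $C_0$ is a suitable constant multiple of $(Jm+1)^{k+1}C$. The choice of $J$ gives
\begin{equation}\label{eq:C0}
C_0\le N^{O(1)}\eta^{-8(k+1)/J}C\le N^{O(1)}\eta^{-\delta/3}C .
\end{equation}

We claim that, for every $\bx$, the values of $y^j$ on $\bx+\Gamma_j$ are obtained from those of $f$, $g^{j-1}$ and $(K_zg_z^{j-1})_z$ on $\bx+\Gamma_{j-1}$ by a $2\Lambda$-Lipschitz map that takes $O(C_0)$ operations.

Outside $\Omega$ the values are zero. For $\gamma\in\Gamma$, define
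\[
X'_\gamma:=\Omega\cap\big(\bx+\gamma-\alpha\{0,\dots,(J-j)m\}^k\big),\qquad X_\gamma:=\Omega\cap(X'_\gamma-\alpha\mathbb{N}_0^k).
\]
Since $\alpha m\ge\cb$, the set $X_\gamma$ lies in $\bx+\gamma-\alpha\{0,\dots,(J-j+1)m\}^k$, which is part of $\bx+\Gamma_{j-1}$. The directions are non-zero vectors in $\mathbb{N}_0^k$. So at a point of $X_\gamma$, the operator $K_z^\alpha$ is a sum over at most $m$ points of $X_\gamma$, all with smaller coordinate sum. We can therefore solve~\eqref{eq:grid} on $X_\gamma$ in one sweep, in order of increasing coordinate sum. All sweeps together take $O(n|\Gamma|(Jm+1)^{k+1})=O(C_0)$ operations.

Now change each input value by at most $\xi$. Let $d$ be the maximum norm of the resulting change on $X_\gamma$, extended by zero. Then $d\le2\xi\mathbf{1}_\Omega+\max_{z\in Z_U}K_z^\alpha d$. Lemma~\ref{lem:stab} gives $d\le2\Lambda\xi$, and the claim follows.

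\medskip\noindent\textbf{Step 3: The rounds.} We keep $\alpha$ fixed, so the fields of Definition~\ref{def:scheme} are fixed as well. Put $\kappa_j:=\kappa+j\delta/(3J)$. The field $g^0=0$ has a $(\Gamma_0,\kappa_0,C_0)$-estimator.

Suppose that $g^{j-1}$ has a $(\Gamma_{j-1},\kappa_{j-1},C_{j-1})$-estimator with $C_{j-1}\ge C_0$. Lemma~\ref{lem:calculus}(b), Step 2 and Lemma~\ref{lem:calculus}(a) give an estimator for $\clip\,y^j$ with stencil $\Gamma_j$ and exponent $\kappa_{j-1}$. Apply Step 1 twice with $\delta':=\delta/(6J)$, and then Lemma~\ref{lem:calculus}(a). We obtain $(\Gamma_j,\kappa_j,C_j)$-estimators for $v^j$ and $g^j$, with $C_j=\Theta(\Gamma_0)^{O(1)}C_{j-1}$.

Since $J$ is a constant, $v^J$ has a $(\Gamma,\kappa+\delta/3,\Theta(\Gamma_0)^{O(1)}C_0)$-estimator. This is the estimator used in Algorithm~\ref{alg:solver}.

\medskip\noindent\textbf{Step 4: Error and cost.} Fix $\gamma\in\Gamma$ and $z\in Z$, and consider one repetition. Apply Theorem~\ref{thm:scheme} to the slice through $\bx+\gamma$. With probability at least $9/10$, the value $v_z^J(\bx+\gamma)$ is within $2\Lambda\rho^J\le\eta/4$ of $(S_U^\tau f)_z(\bx+\gamma)$. Given $\alpha$, the estimate is within $\eta/4$ of $v^J_z(\bx+\gamma)$ with probability at least $15/16$.

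So each repetition has error at most $\eta/2$ with probability above $3/4$. By Hoeffding's inequality, the median of $O(\log(2/\eta))$ repetitions has error above $\eta/2$ with probability at most $\eta^2/2$. All values lie in $[0,1]$, so the mean square error is at most $\eta^2$.

We have $\Theta(\Gamma_0)\le\Theta(\Gamma)^{O(1)}\log_2(2/\eta)$. By~\eqref{eq:C0}, the number of operations is at most
\[
\big(\Theta(\Gamma)\log_2(2/\eta)\big)^{O(1)}\cdot\eta^{-\delta/3}C\cdot\eta^{-\kappa-\delta/3}\le\Theta(\Gamma)^{O(1)}C\eta^{-\kappa-\delta}.\qedhere
\]
\end{proof}

Our main result follows.

\begin{corollary}\label{cor:main}
For every $k\ge1$ and $\delta>0$, there are a constant $a=a(k,\delta)$ and a randomized algorithm that solves the approximation task in dimension $k$ with probability at least $3/4$. In every run it uses at most
\[
N^a\cdot\epsilon^{-2-\delta}
\]
bit operations, where $N=O(|\cM|+\mathbf{E}_{\max}+\max_i\bc_i)$.
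\end{corollary}
\begin{proof}
We may assume that $\delta$ is rational. Let $U$ be the span of all directions. By Proposition~\ref{prop:system}, the required value is $\Phi_*^0(u(\bc))$ with $u=S_U^00$. The zero field has a trivial estimator with stencil $\{\vec0\}$ and exponent $2+\delta/3$. So Theorem~\ref{thm:solver} gives a $(\{\vec0\},2+2\delta/3,N^{O(1)})$-estimator for $u$.

Call it $O(\log(2n))$ times at $\bc$ with accuracy $\epsilon/4$, take coordinatewise medians, and apply $\Phi_*^0$. With probability at least $7/8$ the error is at most $\epsilon/2$. This takes $N^{O(1)}\epsilon^{-2-2\delta/3}$ operations.

By Lemma~\ref{lem:bits} in Appendix~\ref{app:bits}, the computation can be simulated with $(N\log(2/\epsilon))^{O(1)}$ bit operations per operation. With probability at least $7/8$, the simulation changes the output by at most $\epsilon/2$.
\end{proof}

As usual, the median of $O(\log(1/\beta))$ runs lowers the failure probability to $\beta$.

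\section{Conditional Lower Bounds}\label{sec:lower}

We now ask whether the exponent could be made arbitrarily small, and whether randomization could be avoided. The randomized Strong Exponential Time Hypothesis (cf.~\cite{IP}) implies the following. For no $\zeta>0$ does a bounded-error algorithm decide the satisfiability of CNF formulas $\phi$ in $\nu$ variables in time $2^{(1-\zeta)\nu}|\phi|^{O(1)}$.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\kappa>0$. Suppose that an algorithm solves the approximation task in dimension $k$, for early or for late schedulers, in time $N^{O(1)}\epsilon^{-\kappa}$.
\begin{enumerate}\itemsep1pt
\item[(a)] If it is a bounded-error randomized algorithm and $\kappa<k/(k+4)$, then the randomized Strong Exponential Time Hypothesis fails.
\item[(b)] If it is deterministic and $\kappa<k/4$, then for some $\zeta>0$ the following problem is solvable deterministically in time $2^{(1-\zeta)\nu}|\phi|^{O(1)}$. Given a Boolean formula $\phi$ in $\nu$ variables, distinguish the case that $\phi$ is unsatisfiable from the case that at least half of all assignments satisfy it.
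\end{enumerate}
\end{theorem}

We are not aware of any algorithm as in the conclusion of (b). Derandomizations of this kind are known to imply circuit lower bounds~\cite{Williams,BV}. The proof reads bits off a real number with the iterated tent map, as is familiar from neural networks~\cite{Telgarsky}.

\begin{proof}
After adding fewer than $k$ dummy variables, we have $\nu=kb$ for an integer $b$. Index the variables by pairs $(i,j)$ with $1\le i\le k$ and $0\le j<b$. By the standard balancing of formulas, we may assume that $\phi$ is a complete binary AND/OR tree of depth $d=O(\log|\phi|)$, with literals at its leaves. Let $\#\phi$ be the number of satisfying assignments.

\medskip\noindent\textbf{Step 1: Random inputs.} All exit rates will be $1$, and $\bc=(1,\dots,1)$. The process first passes through states $s_1,\dots,s_k$ and then enters a \emph{root} state. The unit-cost of $s_i$ is the $i$-th unit vector. Let $\by$ be the remaining budget at the root. Only the event $\by\ge\vec0$ contributes to the value.

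For each $i$ there is also a state $s_i'$, with the same unit-cost as $s_i$, that leads to the target. Its value at budget $\by$ is $X_i:=1-\mathrm{e}^{-\by_i}$. The variables $\sigma_{i,0}:=4X_i-1$ are independent, and each has density at least $1/(4\mathrm{e})>1/11$ on $[-1,1]$.

\medskip\noindent\textbf{Step 2: Encoding the formula.} Put $\sigma_{i,j+1}:=2|\sigma_{i,j}|-1$, and call variable $(i,j)$ true if $\sigma_{i,j}>0$. Evaluate $\phi$ with $\pm\sigma_{i,j}$ for the literals, $\max$ for OR and $\min$ for AND. Let $H$ be the positive part of the result. If $H>0$, then the assignment satisfies $\phi$. So $H=0$ if $\#\phi=0$.

Each sign pattern of $(\sigma_{i,0},\dots,\sigma_{i,b-1})$ occurs when $\sigma_{i,0}$ lies in a certain open subinterval of $[-1,1]$ of length $2^{1-b}$. On this interval every $\sigma_{i,j}$ is affine with slope $\pm2^j$ and has no zero. On its middle half, therefore, $|\sigma_{i,j}|\ge2^{-b-1}$. Summing over the satisfying assignments, we get
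\[
\Ex[H\cdot\mathbf{1}_{\by\ge\vec0}]\ge\#\phi\cdot(2^{-b}/11)^k\cdot2^{-b-1}.
\]

\medskip\noindent\textbf{Step 3: Realizing $H$.} We add cost-free states in an acyclic fashion, together with a sink of value $0$. A cost-free state can compute a maximum of rational convex combinations of earlier values and the constants $0$ and $1$. Say that two states with values $(x,x')$ \emph{represent} a function $\sigma$ of $\by$ \emph{at scale} $\beta\in(0,1]$ if $x-x'=\beta\sigma$ for all $\by\ge\vec0$. We use the following constructions.
\begin{itemize}\itemsep1pt
\item The pair $(X_i,1/4)$ represents $\sigma_{i,0}$ at scale $1/4$.
\item Swapping a pair negates the function. Mixing both states with the sink reduces the scale by any rational factor.
\item If $(x,x')$ represents $\sigma$ at scale $\beta$, then $\big(\max\{x,x'\}/2,\ (x+x')/4+\beta/8\big)$ represents $2|\sigma|-1$ at scale $\beta/8$.
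\item If $(x_1,x_1')$ and $(x_2,x_2')$ represent two functions at scale $\beta$, then their maximum is represented at scale $\beta/2$ by $\big(\max\{x_1+x_2',x_2+x_1'\}/2,\ (x_1'+x_2')/2\big)$.
\end{itemize}
We thus obtain a pair that represents $H$ at scale $8^{-b}2^{-d-1}$. Taking either member as the root gives two locally-uniform CTMDPs with $N=|\phi|^{O(1)}$. All choices are made in cost-free states, so by Theorem~\ref{thm:fu} early and late schedulers give the same values. The values of the two CTMDPs are equal if $\#\phi=0$. In general they differ by at least
\[
\#\phi\cdot2^{-\nu}\cdot2^{-4b-d-2}\cdot11^{-k}.
\]

For (a), an error bound $\epsilon=2^{-(k+4)b}/|\phi|^{O(1)}$ separates $\#\phi=0$ from $\#\phi\ge1$. The running time is $2^{\kappa(k+4)\nu/k}|\phi|^{O(1)}$. For (b), an error bound $\epsilon=2^{-4b}/|\phi|^{O(1)}$ separates $\#\phi=0$ from $\#\phi\ge2^{\nu-1}$. The running time is $2^{4\kappa\nu/k}|\phi|^{O(1)}$.
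\end{proof}

\section{Conclusion}\label{sec:concl}

In every fixed dimension, and for integer unit-costs and budgets, a randomized algorithm approximates the maximal cost-bounded reachability probability in time $\epsilon^{-2-\delta}$ times a polynomial in the model size, the rates and the budgets. Under the randomized Strong Exponential Time Hypothesis, the infimum of the achievable exponents lies between $k/(k+4)$ and $2$. Its exact value remains open.

Our polynomial has a very large degree, because each level of the induction passes a much smaller $\delta$ to the next. So the algorithm is not meant for practical use. It would be interesting to know whether the bound $N^{O(k)}\cdot\epsilon^{-2}$ can be reached up to logarithmic factors.

\appendix

\section{Proofs for Section~\ref{sec:system}}\label{app:system}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The Lipschitz bound, the range and the dependence on $\tau$ follow from two facts. The polytope $\Pi_z$ contains the origin, and its points are non-negative with $q+\sum_{z'}\bp_{z'}\le1$.

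Let $\tau>0$, and let $(q^*,\bp^*)$ be a maximizer at $\bv$. First-order optimality gives, for all $(q,\bp)\in\Pi_z$,
\[
q+\bp\cdot\bv-\tfrac\tau2|\bp|_2^2\le\Phi_z^\tau(\bv)-\tfrac\tau2|\bp-\bp^*|_2^2 .
\]
Hence
\[
0\le\Phi_z^\tau(\bv+\be)-\Phi_z^\tau(\bv)-\bp^*\cdot\be\le\max_\bp\Big((\bp-\bp^*)\cdot\be-\tfrac\tau2|\bp-\bp^*|_2^2\Big)\le\frac{|\be|_2^2}{2\tau}.
\]
So $\Phi_z^\tau$ is differentiable with gradient $\bp^*$, and the stated bound holds. The gradient of a differentiable convex function is continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:system}]
\textbf{Early schedulers.} Let $Z$ be the set of pairs $z=(s,a)$ with $s\notin G$, $a\in\En(s)$ and $\bw(s,a)\ne\vec0$. Put $\lambda_z:=\mathbf{E}(s,a)$ and $\bw_z:=\bw(s,a)$. For $\bv\in[0,1]^Z$, let $\val(\bv)\in[0,1]^L$ be the least non-negative solution of
\[
\val_s=1\ \ (s\in G),\qquad
\val_s=\max_{a\in\En(s)}\begin{cases}\bv_{(s,a)}&\text{if }(s,a)\in Z\\ \sum_{s'}\mathbf{P}(s,a,s')\val_{s'}&\text{otherwise}\end{cases}\ \ (s\notin G).
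\]
Put $\Phi_{(s,a)}(\bv):=\sum_{s'}\mathbf{P}(s,a,s')\val_{s'}(\bv)$. For $\bx\ge\vec0$, let $u_{(s,a)}(\bx)$ be the term for the action $a$ in $\mathcal{T}^{\mathrm e}\prob^{\mathrm e}_G(s,\bx)$.

\textbf{Late schedulers.} Let $Z:=\{s\notin G\mid\bw(s)\ne\vec0\}$, with $\lambda_s:=\mathbf{E}(s)$ and $\bw_s:=\bw(s)$. Let $\val(\bv)$ be the least non-negative solution of the following equations: $\val_s=1$ on $G$, $\val_s=\bv_s$ on $Z$, and $\val_s=\max_{a\in\En(s)}\sum_{s'}\mathbf{P}(s,a,s')\val_{s'}$ elsewhere. For $s\in Z$, put $\Phi_s(\bv):=\max_{a\in\En(s)}\sum_{s'}\mathbf{P}(s,a,s')\val_{s'}(\bv)$ and $u_s:=\prob^{\mathrm l}_G(s,\cdot)$.

\textbf{The equations.} In both cases, put $\Phi_*:=\val_{s_0}$. Let $h(s,\bx):=\val_s(u(\bx))$ for $\bx\ge\vec0$, and $h(s,\bx):=0$ otherwise. By Theorem~\ref{thm:fu}, for $\bx\ge\vec0$ the vector $\prob_G^{\mathrm o}(\cdot,\bx)$ solves the equations that define $\val(u(\bx))$. So $h\le\prob_G^{\mathrm o}$.

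It follows that each term of $\mathcal{T}^{\mathrm o}h$ belonging to some $z\in Z$ is at most $u_z(\bx)$. The remaining terms are those in the equations for $\val$. Hence $\mathcal{T}^{\mathrm o}h\le h$. By dominated convergence, the iterates of $h$ decrease to a fixed-point of $\mathcal{T}^{\mathrm o}$. Therefore $\prob_G^{\mathrm o}\le h$, and the two are equal. Restricting $u$ to $\Omega$, we get $u_z=K_z\Phi_z(u)$ and $\prob_G^{\mathrm o}(s_0,\bc)=\Phi_*(u(\bc))$.

\textbf{The polytopes.} Each $\Phi_z(\bv)$ is the optimal value of a finite discrete-time MDP at an added initial state $o$. Some actions of this MDP stop the process with reward $r(s,a)$, which is $1$ or an entry of $\bv$. All other actions have reward $0$. Let $P$ denote its transition probabilities, with $P(s,a,\cdot)=0$ for stopping actions.

The least non-negative fixed-point of the Bellman operator is also its least non-negative pre-fixed-point. So $\Phi_z(\bv)$ is the minimum of $x_o$ subject to $x\ge0$ and $x_s\ge r(s,a)+\sum_{s'}P(s,a,s')x_{s'}$ for all $s,a$. By linear programming duality, it is the maximum of $\sum_{s,a}r(s,a)y_{s,a}$ subject to $y\ge0$ and
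\[
\sum_ay_{s,a}-\sum_{s',a'}P(s',a',s)\,y_{s',a'}\le\mathbf{1}_{\{o\}}(s)\qquad\text{for all }s .
\]
Map $y$ to $(q,\bp)$, where $q$ is the total weight of the stopping actions labelled with the constant reward $1$, and $\bp_{z'}$ is the total weight of those labelled with $\bv_{z'}$. Let $\Pi_z$ be the image of the feasible set. It contains the origin, and summing the constraints gives $q+\sum_{z'}\bp_{z'}\le1$. By construction, $\Phi_z^0=\Phi_z$ on $[0,1]^Z$.
\end{proof}

\section{Proofs for Section~\ref{sec:algo}}\label{app:bits}

\begin{lemma}\label{lem:bits}
The computation in the proof of Corollary~\ref{cor:main} can be simulated with fair random bits and $(N\log(2/\epsilon))^{O(1)}$ bit operations per operation. With probability at least $7/8$, the simulated output is within $\epsilon/2$ of the ideal one.
\end{lemma}
\begin{proof}
Estimator calls are nested to constant depth, and each call divides the accuracy by at most $N^{O(1)}$. At the cost of constant factors, we round accuracies down to powers of two and round sample sizes up. Choose $T=(N/\epsilon)^{O(1)}$ that bounds $N$, the number of operations, and the reciprocals of all accuracies and grid widths. Each regularization parameter is a sum of at most $k$ powers of two and has $O(\log T)$ bits. The tree of calls, the sample sizes and the index sets of the stencils do not depend on the random draws.

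Let $b$ be a sufficiently large constant multiple of $|\cM|+\log T$. Replace every draw of a delay or a grid width by a non-negative rational within $2^{-b}$ of it. A delay is $-\ln(\upsilon)/\lambda_z$ with $\upsilon$ uniform on $[0,1]$. Unless $\upsilon<2^{-b}$, its approximation is computable in time $b^{O(1)}$ from $O(b)$ bits of $\upsilon$. This exception occurs in some draw with probability at most $T2^{-b}$.

Points of $\R^k$ influence the computation only through tests of membership in $\Omega$. Each tested point belongs to a predetermined list of $T^{O(1)}$ expressions $\bc-\sum_i\xi_i\mathbf{m}_i$. Each expression has $O(1)$ terms. The $\xi_i$ are independent non-negative draws with densities at most $T$. The $\mathbf{m}_i\in\mathbb{N}_0^k$ are fixed vectors with entries at most $2^{|\cM|}T$.

Each coordinate of such a point is at most the corresponding entry of $\bc$. It either equals this entry identically or has density at most $T$. Rounding the draws moves it by $O(2^{|\cM|-b}T)$. So some test changes its outcome with probability at most $2^{|\cM|-b}T^{O(1)}$. For our choice of $b$, the two kinds of failure together have probability at most $1/8$.

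Suppose that neither occurs. Then the delays have no further influence. A grid width enters only through the weights of $K_z^\alpha$, which change by at most $T^{O(1)}2^{-b}$. Round all computed values to $b$ binary places. Each call combines the outputs of its subcalls by medians, clipping, sums, the maps $\Phi_z^\tau$ and the sweeps from the proof of Theorem~\ref{thm:solver}. All of these are $T^{O(1)}$-Lipschitz.

Within a sweep the values are $O(\Lambda)$ by Lemma~\ref{lem:stab}. Errors in the weights and in the arithmetic therefore act as a perturbation of size $T^{O(1)}2^{-b}$ of the inhomogeneous term of~\eqref{eq:grid}. By Lemma~\ref{lem:stab} again, the sweep amplifies them by at most $\Lambda$. As the nesting depth is constant, the output changes by at most $T^{O(1)}2^{-b}\le\epsilon/2$.

Finally, evaluating $\Phi_z^\tau$ at a rational point is a linear or convex quadratic program of size $(N+b)^{O(1)}$. Such programs are solvable in polynomial time~\cite{KTK}.
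\end{proof}

\end{document}
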